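# The Limits of Type Compatibility in Signaling Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fudenberg and He (2018) restrict off-path beliefs in signaling games by showing that types who are more compatible with a signal experiment with it more. Their senders have geometric lifetimes and priors that are independent across signals. We show that this ordering of experiments needs neither assumption when there are two signals, and needs both when there are three. For every non-geometric lifetime distribution, there is a three-signal game with an independent prior in which a bonus for a signal reduces its use. Correlation overturns the refinement itself. Consider a strict separating equilibrium whose off-path actions are strict best responses to beliefs supported on types that could gain by deviating. Every such equilibrium is patiently stable under a sender prior whose density, though unbounded, is arbitrarily close to uniform in any given $L^q$ norm with $q<\infty$. Hence the compatibility criterion fails on an open set of three-signal games. With two signals, it holds for all non-doctrinaire sender priors that are bounded away from zero and sufficiently integrable, under geometric or fixed lifetimes.

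## 1 Introduction

A receiver who sees a signal that no one was supposed to send must still guess who sent it, and his guess often decides which outcomes of a signaling game are equilibria. Fudenberg and He (2018), henceforth FH, derive restrictions on this guess from learning. Inexperienced senders try out signals, and a type who is more *compatible* with a signal tries it more often. Long-lived receivers notice this. When agents are patient, their beliefs therefore satisfy the *compatibility criterion*.

The argument uses the Gittins (1979) index, and so relies on two assumptions: lifetimes are geometric, and senders think the response to one signal says nothing about the response to another. FH mention fixed lifetimes and correlated beliefs as alternatives that their analysis does not cover. Since compatibility depends only on payoffs, one might expect both assumptions to be conveniences of the proof.

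This paper shows that they are conveniences only when there are two signals. With three, each is needed for the ordering of experiments. Moreover, a small amount of prior probability on correlated hypotheses can make receivers attribute a deviation from a strict separating equilibrium to any mixture of the types who could gain from it. These receivers are not mistaken. They have ample data, and they correctly learn who deviates.

### 1.1 Two Toy Examples

**Lifetimes.** A sender lives for two periods and does not discount. Signal 1 pays a known amount $c$. Signal 2 pays 20 with probability $1/2$, and signal 3 independently pays 34 with probability $1/4$. Otherwise these signals pay 0. Each signal pays the same amount in both periods.

For $c\ge10$, starting with signals 1, 2 and 3 is worth $2c$, $20+c/2$ and $17+3c/4$, respectively. A type with $c=11$ starts with signal 2. A type with $c=13$ has a better fallback, and starts with the riskier signal 3. Suppose that in fact signal 2 pays 0 and signal 3 pays 34. Then the first type moves on to signal 1, while the type who likes signal 1 more never sends it.

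**Correlation.** Two equally likely types can send **In**, after which the payoffs are those of FH's opening example.

| **In** | **Up** | **Down** |
|---|---|---|
| $\theta_H$ | $2,\ 2$ | $-2,\ 0$ |
| $\theta_L$ | $1,\ -1$ | $-3,\ 0$ |

We give the sender two outside options, $\mathbf{Out}_H$ and $\mathbf{Out}_L$. Each type gets 0 from her own outside option and $-1$ from the other. After either one, the receiver strictly prefers **Down**. There is an equilibrium in which each type takes her own outside option and the receiver always plays **Down**. The compatibility criterion rejects it, because it requires probability at least $1/2$ on $\theta_H$ after **In**.

Now let senders put a small probability on a hypothesis with two parts: receivers answer $\mathbf{Out}_L$ very consistently, and they usually answer **In** with **Up**. The low type keeps seeing evidence for the first part. In our construction, $n$ such observations multiply the odds on the hypothesis by a small power of $n$. Whenever the odds become large she tries **In**, and each failure cuts them by roughly a constant factor. So she makes on the order of $\log n$ trials.

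The high type has the same prior, but does not keep collecting this evidence. At a fixed discount factor, her expected number of trials stays bounded. As lifetimes grow, almost all entrants are low types, and **Down** is optimal.

### 1.2 Outline and Overview of Results

Section 2 presents the model. Section 3 asks when compatibility orders the senders' aggregate play. With two signals, it does so for every non-doctrinaire prior and every lifetime distribution (Theorem 1). With three, the ordering fails in some game for each non-geometric lifetime distribution (Theorem 2). For impatient, short-lived senders, it also fails in some game for each prior with a nonzero covariance across signals (Proposition 1).

Section 4 turns to steady states. Our main result, Theorem 3, extends the second example to strict separating equilibria with arbitrary off-path beliefs over the types who could gain. Theorem 4 shows that three signals are needed for the resulting failure of the criterion. With two, the criterion holds for a class of correlated priors that includes priors of the kind used in Theorem 3.

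### 1.3 Related Work

Fudenberg and He (2020, 2021) extend FH's comparison to senders who know their opponents' payoffs and to other games, again using index policies. Clark and Fudenberg (2021) obtain a different refinement using cheap talk and initially trusting receivers.

Two recent papers are closest to this one. For independent priors, Fudenberg and He (2026b) compute off-path beliefs exactly from Kullback–Leibler divergences when planning horizons are comparable to lifetimes. They show that for almost all payoffs this also determines the patiently stable outcomes in which each type sends one signal. Theorem 3 shows that this selection does not survive slight correlation.

Fudenberg and He (2026a) prove convergence to Nash equilibrium for correlated priors that are comparable to products of Dirichlet distributions. They also give a three-player example in which a prior outside that class sustains a non-Nash outcome, because data from one information set discourage experiments at another. Our construction uses the same channel to encourage experiments, at a different rate for each type. The proof of Lemma 3 shares their strategy of bounding posterior regret over blocks of periods, and uses a change of measure as in Lai and Robbins (1985). Our option-value bound is of the kind used by Fudenberg and Levine (1993).

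Berry and Fristedt (1985, Chapter 6) show that, among regular discount sequences, the index theorem requires geometric discounting. Theorem 2 is in the same spirit, but loss of the index does not by itself destroy the ordering, as Theorem 1 shows. The proof of Theorem 1 combines the representation of policies as increasing paths (Walsh, 1981; Mandelbaum, 1986) with the lattice method of Topkis (1978). Fryer and Harms (2018) prove a related monotonicity result for subsidies to a safe arm.

## 2 Model

### 2.1 Signaling Game Notation

The sets of types $\Theta$, signals $S$ and actions $A$ are finite. Types have a known full-support distribution $\lambda$, and payoffs are $u_1(\theta,s,a)$ for the sender and $u_2(\theta,s,a)$ for the receiver. The sets of behavior strategies are $\Pi_1=\Delta(S)^\Theta$ and $\Pi_2=\Delta(A)^S$. We write $u_1(\theta,s,\pi_2)$ for the expected payoff of $s$ against $\pi_2$, and $u_1(\theta;\pi)$ for the payoff of $\theta$ under the profile $\pi$. The next two definitions are due to FH.

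**Definition 1.** Type $\theta'$ is *more compatible* with $s'$ than $\theta''$ is, written $\theta'\succ_{s'}\theta''$, if $s'$ is the unique best response of $\theta'$ to every $\pi_2$ against which it is a best response of $\theta''$.

**Definition 2.** Let $J(s,\pi)=\{\theta:\max_a u_1(\theta,s,a)>u_1(\theta;\pi)\}$. Let $P(s,\pi)$ be the set of beliefs $p\in\Delta(\Theta)$ such that
$$\lambda(\theta')p(\theta'')\le\lambda(\theta'')p(\theta')\quad\text{whenever }\theta'\succ_s\theta''\text{ and }\theta'\in J(s,\pi).$$
The profile $\pi$ satisfies the *compatibility criterion* if, for each $s$, every action in the support of $\pi_2(\cdot|s)$ best responds to some belief in $P(s,\pi)$.

### 2.2 Learning by Individual Agents

Each agent keeps one role and type for life, and plays $T\ge1$ matches against random opponents, where $T$ is independent of play. Ages start at 0, and $\ell_t=\mathbb P(T>t)$ is the chance of reaching age $t$. We assume that the expected lifetime $\Lambda=\sum_t\ell_t$ is finite. Lifetimes are *geometric* if $\ell_t=\gamma^t$ for some $\gamma\in[0,1)$.

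Agents discount at $\delta\in(0,1]$, so the payoff at age $t$ has weight $d_t=\delta^t\ell_t$. We call $H=\sum_td_t$ the *horizon*.

Agents believe that they face a fixed but unknown strategy. All sender types share a prior density $g_1$, taken relative to the uniform probability on $\Pi_2$. It is always *non-doctrinaire*, meaning continuous and positive on the interior. It is *independent* if it is a product across signals. A sender sees only the response to the signal she sends. For each type, we fix any deterministic policy that is optimal after every history at every age she can reach.

A receiver sees the sender's type after each match, and so best responds to his current belief. His prior $g_2$ is always *regular* in FH's sense. That is, it is a product across types, and each factor is a Dirichlet density times a function that is uniformly continuous and bounded away from zero.

### 2.3 Aggregate Play and Steady States

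As in FH, we draw in advance a *response path*, consisting of one i.i.d. sequence from $\pi_2(\cdot|s)$ for each signal $s$. The $j$-th use of $s$ receives the $j$-th entry of its sequence. If $n_s(t)$ counts a type's uses of $s$ in her first $t$ matches, the *aggregate sender response* is
$$\mathscr R_1[\pi_2](s|\theta)=\mathbb E[n_s(T)]/\Lambda.$$
The *aggregate receiver response* $\mathscr R_2[\pi_1]$ likewise averages a receiver's strategy over ages with weights $\ell_t/\Lambda$. Both maps are uniform limits of polynomials, so they are continuous. A *steady state* is a profile with $\pi_1=\mathscr R_1[\pi_2]$ and $\pi_2=\mathscr R_2[\pi_1]$. This agrees with FH's definition by their Proposition 2.

With geometric lifetimes and $\delta<1$, a profile is *$\delta$-stable* if it is a limit of steady states as $\gamma\to1$. It is *patiently stable* if it is a limit of $\delta$-stable profiles as $\delta\to1$, with the priors held fixed.

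For geometric lifetimes, $\delta<1$ and independent $g_1$, FH's Lemma 2 shows that
$$\theta'\succ_{s'}\theta''\ \Longrightarrow\ \mathscr R_1[\pi_2](s'|\theta')\ge\mathscr R_1[\pi_2](s'|\theta'')\quad\text{for all }\pi_2. \tag{1}$$
Their Theorem 2 concludes that patiently stable profiles satisfy the compatibility criterion.

## 3 Type Compatibility and the Aggregate Sender Response

### 3.1 Two Signals

**Theorem 1.** *If $|S|=2$, then (1) holds for every non-doctrinaire prior, every lifetime distribution with finite mean, and every $\delta\in(0,1]$.*

With two signals, a sender's age and her count of one signal determine which part of the response path she has seen. This lets us take the maximum and minimum of two policies.

*Proof.* Write $S=\{s',s''\}$ and suppose $\theta'\succ_{s'}\theta''$.

**Step 1: A linear form of compatibility.** Let $\Delta'(\pi_2)$ and $\Delta''(\pi_2)$ be the two types' payoff advantages of $s'$ over $s''$. The pairs $(\Delta',\Delta'')$ form a compact convex set that misses the closed quadrant $\{\Delta'\le0,\ \Delta''\ge0\}$. Strict separation gives $c',c\ge0$ with $c'\Delta'-c\Delta''>0$ on $\Pi_2$. By compactness we may take $c'>0$, and we normalize $c'=1$.

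Fix a response path. Let $U^\theta_t(k)$ be the total payoff of $\theta$ from the first $k$ responses to $s'$ and the first $t-k$ responses to $s''$. Then
$$F_t(k)=U_t^{\theta'}(k)-cU_t^{\theta''}(k)$$
is strictly increasing in $k$, because each increment is a value of $\Delta'-c\Delta''$ at a pure strategy.

**Step 2: Maxima and minima of policies.** Let $\sigma',\sigma''$ be the two types' policies, and let $n'_t,n''_t$ count their uses of $s'$ in the first $t$ matches.

Consider a sender who has used $s'$ exactly $k$ times in $t$ matches. She can simulate either policy on her own data. That policy has count $k$ at time $t$ exactly when the simulation completes $t$ matches without requiring a response she has not seen. In that case she also knows its next signal.

Let $\sigma^\vee$ send $s'$ exactly when at least one of $\sigma',\sigma''$ has count $k$ and sends $s'$ next. By induction on $t$, the count of $\sigma^\vee$ is $n_t^\vee=\max(n'_t,n''_t)$. Exchanging the signals gives a policy $\sigma^\wedge$ whose count is $\min(n'_t,n''_t)$.

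**Step 3: Comparing values.** Summing by parts, a policy with counts $n_t$ has prior expected value
$$V_\theta=\sum_{t\ge1}(d_{t-1}-d_t)\,\mathbb E[U^\theta_t(n_t)].$$
Thus $V_\theta(\sigma^\vee)+V_\theta(\sigma^\wedge)=V_\theta(\sigma')+V_\theta(\sigma'')$, and so
$$V_{\theta'}(\sigma^\vee)-V_{\theta'}(\sigma')=c\,[V_{\theta''}(\sigma'')-V_{\theta''}(\sigma^\wedge)]+\sum_{t\ge1}(d_{t-1}-d_t)\,\mathbb E[F_t(n^\vee_t)-F_t(n'_t)].$$
The left side is nonpositive, and every term on the right is nonnegative. Hence $n'_t\ge n''_t$ almost surely whenever $d_{t-1}>d_t$, and in particular whenever $\mathbb P(T=t)>0$. Every finite pattern of responses has positive prior probability, so these inequalities hold on every response path. Taking expectations under $\pi_2$ gives (1). ∎

### 3.2 Three Signals Require Geometric Lifetimes

The simplest way to make a type more compatible with a signal is to pay her a constant bonus for sending it.

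**Theorem 2.** *Fix $\delta\in(0,1]$, a non-geometric lifetime distribution with finite mean, and $\epsilon>0$. There are a game with three signals and two actions, an independent non-doctrinaire prior, and a strategy $\pi_2$ such that the payoffs of $\theta'$ and $\theta''$ differ only by a positive constant bonus to $\theta'$ for sending $s'$, yet*
$$\mathscr R_1[\pi_2](s'|\theta')<\epsilon\,\mathscr R_1[\pi_2](s'|\theta'').$$
*If lifetimes are bounded, the left side can be made zero.*

Together with FH's Lemma 2, this gives a characterization. For $\delta\in(0,1)$, property (1) holds for all games and independent priors if and only if lifetimes are geometric.

The proof is in Appendix A.1. Under non-geometric weights, the best order in which to try two signals depends on age. We use this to make $s'$ the best signal to try second but the worst to try first. A bonus for $s'$ then favors the riskier of the other two signals as the first experiment, as in Section 1.1.

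### 3.3 Three Signals Require Independence

**Proposition 1.** *Let $|S|\ge3$. Suppose that $\pi_2(a|s)$ and $\pi_2(a'|s')$ have nonzero covariance under $g_1$ for some actions $a,a'$ and signals $s\ne s'$. Then there are payoffs for which (1) fails under geometric lifetimes with $0<\gamma<1/2$ and all small $\delta$. Every non-doctrinaire prior that is not independent has a posterior with such a covariance.*

That is, among classes of non-doctrinaire priors that are closed under updating, the independent priors form the largest one on which FH's Lemma 2 holds.

*Proof.* Let $z=\pm\mathbf 1_{\{a'\}}$. Choose the sign so that seeing $a$ after $s$ raises the expectation of $z$, evaluated at the response to $s'$, from $v_0$ to $v_1>v_0$. Take a third signal $s^\circ$. Beliefs are a martingale, so some response $a^\circ$ to $s^\circ$ does not raise this expectation. Choose $\alpha>0$ and $v$ with $v_0+\alpha<v<v_1$.

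Type $\theta''$ gets $z$ from $s'$, gets $v$ from $s$, and gets $v-1$ from every other signal. Type $\theta'$ gets $z+\alpha$ from $s'$, gets $v$ from $s^\circ$, and gets $v-1$ from every other signal. Then $\theta'\succ_{s'}\theta''$.

Let receivers answer $s$ with $a$ and $s^\circ$ with $a^\circ$. A myopic $\theta''$ sends $s$ and then $s'$, while a myopic $\theta'$ sends $s^\circ$ twice. These choices are strict, so they persist for small $\delta$. Therefore
$$\mathscr R_1[\pi_2](s'|\theta'')\ge(1-\gamma)\gamma>\gamma^2\ge\mathscr R_1[\pi_2](s'|\theta').$$

Finally, suppose all covariances across signals vanish at all posteriors. Then a response to one signal never changes the forecast for another. Posteriors do not depend on the order of observations, so each signal's forecast depends only on its own data. All mixed moments then factor across signals, which makes the prior independent. ∎

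## 4 Steady State Implications

The failures in Section 3 occur at fixed parameters, and might disappear as agents become patient and long-lived. We now show that the failure caused by correlation can persist.

### 4.1 Preliminary Results on Receiver Learning

We use Theorem 2 of Fudenberg, He, and Imhof (2017) in the following form.

**Fact.** *Fix a regular $g_2$, numbers $0<c<c'$, and $\epsilon>0$. There is $C$ such that, if $\pi_1(s|\hat\theta)\le c\,\pi_1(s|\theta)$ and $t\,\pi_1(s|\theta)\ge C$, then with probability at least $1-\epsilon$ the belief $p$ of an age-$t$ receiver after $s$ satisfies*
$$\lambda(\theta)p(\hat\theta)\le c'\lambda(\hat\theta)p(\theta). \tag{2}$$

**Lemma 1.** *Fix a regular $g_2$.*

*(i) Let $0<c<c'$. Along any sequence of lifetime distributions and sender strategies with $\Lambda\pi_1(s|\theta)\to\infty$ and $\pi_1(s|\hat\theta)\le c\,\pi_1(s|\theta)$, the share of receivers satisfying (2) tends to one.*

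*(ii) Suppose $s$ is on path under $\pi_1^*$, with unique best response $a$. There is $B$ such that $\mathscr R_2[\pi_1](a|s)\ge1-B/\Lambda$ for all $\pi_1$ near $\pi_1^*$ and all lifetime distributions.*

*Proof.* Each age has population share at most $1/\Lambda$. So the share of receivers younger than $C/\pi_1(s|\theta)$ vanishes, and (i) follows from the Fact.

For (ii) we follow FH's Lemma A.1. A receiver plays $a$ if his posterior mean of the senders' strategy is close to $\pi_1^*$. Posterior means are uniformly close to empirical frequencies in large samples (Diaconis and Freedman, 1990). Hoeffding's inequality therefore bounds the chance that he does not play $a$ at age $t$ by $C_1e^{-C_2t}$, with positive constants that are uniform over $\pi_1$ near $\pi_1^*$. Let $B$ be the sum of these bounds over $t$. ∎

### 4.2 Slight Correlation Overturns the Compatibility Criterion

**Definition 3.** A *strict separating equilibrium* is a pure profile $\pi^*$ in which the types send distinct signals $s_\theta$, each $s_\theta$ is the unique best response of $\theta$, and the receiver's action after $s_\theta$ is his unique best response to $\theta$. We write $a_s$ for the action after $s$, and $v_\theta=u_1(\theta;\pi^*)$.

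**Theorem 3.** *Let $\pi^*$ be a strict separating equilibrium. Suppose that, for every off-path $s$, the action $a_s$ is the unique best response to some belief $p_s$ supported on $J(s,\pi^*)$. For every $\epsilon>0$ and $1\le q<\infty$, there is a non-doctrinaire sender prior with*
$$g_1\ge1-\epsilon\qquad\text{and}\qquad\|g_1-1\|_q<\epsilon$$
*such that, for every regular $g_2$, the profile $\pi^*$ is $\delta$-stable for all $\delta<1$ close to one. In particular, it is patiently stable.*

The compatibility order plays no role in the hypothesis. Every assumption of FH holds except independence of $g_1$.

**The prior.** Call a response to $s$ other than $a_s$ an *error*, and let $x_s=1-\pi_2(a_s|s)$ be its probability. We introduce one hypothesis for each pair $i=(\theta,s)$ with $s$ off path and $p_s(\theta)>0$.

Since $\theta\in J(s,\pi^*)$, there is a continuous density $\phi_i$ on $\Delta(A)$ whose support $\Phi_i$ is a compact subset of the interior on which $s$ pays $\theta$ more than $v_\theta$. Set
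$$K_i=-\log\max_{y\in\Phi_i}y(a_s)>0,\qquad k_{\theta s}=\kappa\,\frac{p_s(\theta)}{\lambda(\theta)},\qquad\kappa_i=k_{\theta s}K_i,$$
where $\kappa>0$ is small enough that every $\kappa_i<1/q$. Put $k_{\theta s}=0$ for all other pairs. Hypothesis $i$ is the density
$$h_i(\pi_2)\ \propto\ x_{s_\theta}^{-\kappa_i}\,\phi_i(\pi_2(\cdot|s)).$$
Under the uniform prior $x_{s_\theta}$ is $\mathrm{Beta}(|A|-1,1)$, so $h_i\in L^q$. Let $g_1$ be a mixture of the uniform density and the $h_i$, with positive weights on the $h_i$ small enough to meet the bounds in the theorem.

Only type $\theta$ keeps sending $s_\theta$, so only she keeps finding support for hypothesis $i=(\theta,s)$. The log odds on it rise by about $\kappa_i\log\Lambda$ over her life, and fall by about $K_i$ with each trial of $s$. This suggests that she makes $k_{\theta s}\log\Lambda$ trials. The next lemma, proved in Appendix A.3, confirms it.

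**Lemma 2.** *Let lifetimes be geometric and let $g_1$ be as above. There is $\underline\delta<1$ such that, for every $\delta\in(\underline\delta,1)$, $\xi\in(0,1)$ and $B>0$, some $\zeta>0$ has the following property. Let*
$$D_\gamma=\{\pi_2:\ x_s\le B/\Lambda\text{ for on-path }s,\ \ x_s\le\zeta\text{ for off-path }s\}.$$
*As $\gamma\to1$, uniformly over $\pi_2\in D_\gamma$, for every $\theta$ and $s\neq s_\theta$,*
$$\frac{k_{\theta s}}{1+\xi}-o(1)\ \le\ \frac{\Lambda\,\mathscr R_1[\pi_2](s|\theta)}{\log\Lambda}\ \le\ \frac{k_{\theta s}}{1-\xi}+o(1).$$

*Proof of Theorem 3.*

**Step 1: Choosing constants.** For each off-path $s$, consider the beliefs $p$ satisfying
$$p(\hat\theta)\le\left(\frac{1+\xi}{1-\xi}\cdot\frac{p_s(\hat\theta)}{p_s(\theta)}+\xi\right)p(\theta)\quad\text{for all }\hat\theta\text{ and all }\theta\text{ with }p_s(\theta)>0. \tag{3}$$
These compact sets shrink to $\{p_s\}$ as $\xi\downarrow0$. Fix $\xi$ so small that, for every off-path $s$, the action $a_s$ is the unique best response to every belief satisfying (3). Take $B$ from Lemma 1(ii), large enough for all on-path signals. Fix $\delta\in(\underline\delta,1)$ and take $\zeta$ from Lemma 2.

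**Step 2: The aggregate responses preserve $D_\gamma$.** Take any sequence $\gamma\to1$ with $\pi_2\in D_\gamma$, and let $\pi_1=\mathscr R_1[\pi_2]$. Lemma 2 gives $\pi_1\to\pi_1^*$. By Lemma 1(ii), the on-path error probabilities of $\mathscr R_2[\pi_1]$ are eventually at most $B/\Lambda$.

If $s$ is off path and $p_s(\theta)>0$, Lemma 2 also gives $\Lambda\pi_1(s|\theta)\to\infty$ and
$$\frac{\lambda(\hat\theta)\pi_1(s|\hat\theta)}{\lambda(\theta)\pi_1(s|\theta)}\le\frac{1+\xi}{1-\xi}\cdot\frac{p_s(\hat\theta)}{p_s(\theta)}+o(1).$$
By Lemma 1(i), all but a vanishing share of receivers satisfy (3) and so play $a_s$. The sequence was arbitrary, so off-path error probabilities vanish uniformly over $D_\gamma$. Hence $\mathscr R_2\circ\mathscr R_1$ maps $D_\gamma$ into itself for $\gamma$ near one.

**Step 3: Finding steady states.** The set $D_\gamma$ is compact and convex, so Brouwer's theorem gives a steady state with $\pi_2\in D_\gamma$. By Step 2, these steady states converge to $\pi^*$ as $\gamma\to1$. ∎

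**Example 1.** Return to the game with two outside options in Section 1.1. Its equilibrium is strict and separating, and both types belong to $J(\mathbf{In},\pi^*)$. **Down** is the unique best response to the belief $p(\theta_H)=1/4$. So Theorem 3 applies, and by Lemma 2 both types try **In** without bound as lifetimes grow.

On the other hand, whenever **In** pays $\theta_L$ at least 0, it pays $\theta_H$ at least 1. Thus $\theta_H\succ_{\mathbf{In}}\theta_L$, and the compatibility criterion requires **Up**.

The relation $\succ_s$ is open in payoffs because $\Pi_2$ is compact, and the other conditions are strict inequalities. The criterion therefore fails on an open set of three-signal games. Since the receiver's on-path incentives are strict, FH's Theorem 3 on the strong compatibility criterion also fails without independence. ◆

### 4.3 Two Signals Preserve the Compatibility Criterion

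Here we restrict attention to lifetimes that satisfy
$$\ell_{t+t'}\le\ell_t\,\ell_{t'}\quad\text{for all }t,t'. \tag{4}$$
Geometric lifetimes satisfy (4), and so do the fixed lifetimes of Fudenberg and Levine (1993). Call $g_1$ *mild* if it is bounded away from zero and belongs to $L^{16|A|}$. The prior in Theorem 3 can be taken to be mild.

Theorem 1 orders the types' experiments. It remains to show that there are enough experiments for receivers to learn from.

**Lemma 3.** *Let $S=\{s',s''\}$ and let $g_1$ be mild. Fix $\theta$, $\eta>0$ and $N\in\mathbb N$, and put $\bar u=\max_au_1(\theta,s',a)$. There is $H_0$ such that, if (4) holds, $H\ge H_0$ and $u_1(\theta,s'',\pi_2)\le\bar u-4\eta$, then $\Lambda\,\mathscr R_1[\pi_2](s'|\theta)\ge N/4$.*

The proof is in Appendix A.4.

**Theorem 4.** *Let $|S|=2$, let $g_1$ be mild, and let $g_2$ be regular. Consider any sequence of discount factors and lifetime distributions that satisfy (4) and have $H\to\infty$. Every limit $\pi^*$ of associated steady states satisfies the compatibility criterion. In particular, every patiently stable profile does.*

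*Proof.* Fix $s'$ and a pair with $\theta'\succ_{s'}\theta''$ and $\theta'\in J(s',\pi^*)$. We first show that $\Lambda\pi_1(s'|\theta')\to\infty$ along the sequence. If $\pi_1^*(s'|\theta')>0$, this follows from $\Lambda\ge H$. Otherwise,
$$u_1(\theta',s'',\pi_2^*)=u_1(\theta';\pi^*)<\max_au_1(\theta',s',a),$$
and it follows from Lemma 3. Also, Theorem 1 gives $\pi_1(s'|\theta'')\le\pi_1(s'|\theta')$.

Fix $c'>1$. By Lemma 1(i), all but a vanishing share of receivers satisfy $\lambda(\theta')p(\theta'')\le c'\lambda(\theta'')p(\theta')$ simultaneously for all such pairs. As $c'\downarrow1$, these compact sets of beliefs decrease to $P(s',\pi^*)$. Best responses have a closed graph and $A$ is finite. So for $c'$ near one, each of these receivers plays a best response to some belief in $P(s',\pi^*)$. This proves the first claim.

For the second, a diagonal argument writes any patiently stable profile as a limit of steady states with $\delta\gamma\to1$. ∎

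## 5 Discussion

FH interpret compatibility as identifying the taxes and subsidies that keep an agent on an arm of a bandit, whatever her beliefs and patience. Our results show how far this logic extends to lifetime use of the arm. With two arms, such a policy never reduces use. With three, a principal who does not know that discounting is geometric cannot count on even a flat subsidy.

Our negative results leave three questions open. First, the density in Theorem 3 is unbounded near the boundary of $\Pi_2$. Proposition 1 shows that bounded correlation can reverse (1), but we do not know whether a density bounded above and away from zero can overturn the criterion in the limit. Second, Theorem 3 uses FH's order of limits, and does not cover horizons that remain comparable to lifetimes. Third, Theorem 2 concerns a fixed lifetime distribution. It does not say whether non-geometric lifetimes alone can change the limiting refinement.

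## Appendix – Relegated Proofs

### A.1 Proof of Theorem 2

Since $(d_t)$ is not geometric, there is an age $m$ with $d_{m+1}>0$ at which the ratios $b=d_{m+1}/d_m$ and $b'=d_{m+2}/d_{m+1}$ differ.

The signals are $1,2,3$, with $s'=1$. After signal $i$, the response **Good** pays 0 and the response **Bad** pays $-z_i$. Signal 1 also carries a bonus, which is $\alpha$ for $\theta'$ and $-\alpha$ for $\theta''$. The true strategy $\pi_2$ answers signal 2 with **Bad** and the other signals with **Good**.

**Step 1: A search problem at age $m$.** Set the bonus to zero. Suppose the sender believes that, independently across signals, $i$ is always answered with **Bad** with probability $f_i$, and is otherwise always answered with **Good**. We keep every $(f_i,z_i)$ near $(1/2,1)$, so that $\max_if_iz_i<\min_iz_i$.

Once she sees **Good**, repeating that signal is uniquely optimal. Before then, an untried signal is strictly better than one that has failed, because it has a higher current payoff and is more informative. If all three fail, she uses one with the smallest $z_i$. So her problem is to choose an order $(i,j,k)$ of trials. Up to a term common to all orders, her expected loss is $d_m$ times
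$$Z(i,j,k)=f_iz_i+b\,f_if_jz_j+bb'f_if_jf_kz_k.$$
Writing $I_i(x)=f_iz_i/(1-xf_i)$, we have
$$Z(i,j,k)-Z(j,i,k)=(1-bf_i)(1-bf_j)\,[I_i(b)-I_j(b)],$$
$$Z(i,j,k)-Z(i,k,j)=bf_i(1-b'f_j)(1-b'f_k)\,[I_j(b')-I_k(b')].$$

**Step 2: Placing signal 1 second.** Start with $(f_2,z_2)=(f_3,z_3)=(1/2,1)$. The ratio $I_1(x)/I_2(x)$ is strictly increasing in $x$ if $f_1>1/2$, and strictly decreasing if $f_1<1/2$. Since $b\ne b'$, we can choose $f_1$ near $1/2$ and $z_1\ne1$ near 1 so that
$$I_1(b)>I_j(b)\quad\text{and}\quad I_1(b')<I_j(b')\qquad\text{for }j=2,3.$$
By Step 1, any order with signal 1 first or last is strictly suboptimal.

Now raise $f_3$ slightly and adjust $z_3$ to keep $Z(3,1,2)=Z(2,1,3)$. This is possible because the difference is affine in $z_3$, with slope $f_3(1-bb'f_1f_2)>0$. A small enough change preserves the strict inequalities above and keeps $z_1\notin\{z_2,z_3\}$. The optimal orders are then exactly $(2,1,3)$ and $(3,1,2)$.

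**Step 3: Adding the bonus.** Under the order $(i,1,k)$, the expected discounted use of signal 1 is
$$f_i\Big(d_{m+1}+(1-f_1)\sum_{t\ge m+2}d_t\Big),$$
plus a term common to both orders for the event that all signals fail. This is larger for $i=3$ than for $i=2$.

Policies form a compact set in the product topology, and their values and discounted uses are continuous on it. By the envelope theorem, the derivative at zero bonus of the value of starting with $i\in\{2,3\}$ is this discounted use. So for small $\alpha>0$, type $\theta'$ strictly prefers to start with signal 3 and type $\theta''$ with signal 2.

Fix $N>m$, and consider from now on only ages that can be reached. The later choices up to age $N$ against $\pi_2$ are strict at zero bonus, so they persist for small $\alpha$. Thus, from age $m$ through age $N$, type $\theta'$ sends $3,3,3,\ldots$ and type $\theta''$ sends $2,1,1,\ldots$.

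**Step 4: Reaching this problem from birth.** Keep the priors on signals 1 and 3. On signal 2, put weights proportional to $f_2\eta^m$ and $1-f_2$ on the events that **Bad** has probability 1 and probability $\eta$, respectively. Consider the posterior after $n$ responses to signal 2, all **Bad**. As $\eta\to0$, it converges to certainty of **Good** if $n<m$, to the belief of Step 1 if $n=m$, and to certainty of **Bad** if $n>m$. A sender who is certain that signal 2 yields **Good** strictly prefers it at each age below $m$, provided $\alpha$ is small.

Because $\sum_td_t<\infty$, the values of policies are equicontinuous in the receiver's strategy. The value of starting with any given signal is therefore weakly continuous in the belief. So for small $\eta$, both types send signal 2 at all ages below $m$, and then behave as in Step 3 through age $N$.

These are finitely many strict choices, made at histories of positive prior probability. They persist when each marginal is replaced by a weakly close one with a continuous positive density. For the resulting prior,
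$$\mathscr R_1[\pi_2](s'|\theta'')\ge\ell_{m+1}/\Lambda>0,\qquad\mathscr R_1[\pi_2](s'|\theta')\le\sum_{t>N}\ell_t/\Lambda.$$
Taking $N$ large proves both claims. ∎

### A.2 Two Bounds on Optimal Policies

From here on we normalize sender payoffs to lie in $[0,1]$. For a fixed type $\theta$, write $u^*(\pi_2)=\max_su_1(\theta,s,\pi_2)$. Her *regret from age $t$* is
$$\sum_{\tau\ge t}d_\tau\,[u^*(\pi_2)-u_1(\theta,s_\tau,\pi_2)],$$
where $s_\tau$ is the signal she sends at age $\tau$.

**Lemma A.1.** *After any history of length $t$, the posterior expectation of an optimal policy's regret from age $t$ is at most $3|S|H^{2/3}$.*

*Proof.* The sender could try each signal $r=\lceil H^{2/3}\rceil$ times and then keep the one with the best average. Each average has standard deviation at most $1/(2\sqrt r)$. Against every $\pi_2$, the expected regret of this plan is thus at most $|S|r+|S|H/\sqrt r\le3|S|H^{2/3}$. An optimal policy does no worse under the posterior. ∎

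**Lemma A.2.** *Let lifetimes be geometric and let $\beta=\delta\gamma$. Suppose $s$ is optimal at a belief $\mu$, and let $\bar x$ be the probability under $\mu$ that the response to $s$ differs from $a$. Then*
$$\mathbb E_\mu\big[(u^*-u_1(\theta,s,a))^+\big]\le3|S|(1-\beta)^{1/3}+\frac{2\bar x}{1-\beta}.$$

*Proof.* For a finite measure $\nu$ on $\Pi_2$, let $W(\nu)$ be the supremum over policies of the $\nu$-integral of the expected discounted payoff, multiplied by $1-\beta$. Then $W$ is monotone in $\nu$ and is at most the mass of $\nu$. Write $u=u_1(\theta,s,a)$. Bellman's equation gives
$$W(\mu)=(1-\beta)\,\mathbb E_\mu[u_1(\theta,s,\pi_2)]+\beta\sum_{a'}W\big(\pi_2(a'|s)\,\mu\big)\le(1-\beta)(u+\bar x)+\beta\,(W(\mu)+\bar x).$$
So $W(\mu)\le u+\bar x/(1-\beta)$. By the argument of Lemma A.1, $W(\mu)\ge\mathbb E_\mu[u^*]-3|S|(1-\beta)^{1/3}$. Finally, $u^*\ge u-(1-\pi_2(a|s))$, so taking the positive part adds at most $\bar x$ to $\mathbb E_\mu[u^*-u]$. ∎

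### A.3 Proof of Lemma 2

At a given history, let $n_s$ be the number of uses of $s$, let $e_s$ be the number of errors seen after $s$, and let $\bar x_s$ be the posterior mean of $x_s$. The letter $C$ denotes constants that do not depend on $\gamma$, on $\pi_2\in D_\gamma$, or on the history.

**Step 1: Posterior odds.** The posterior is a mixture of the updated uniform prior and the updated hypotheses. Each of these components is a product across signals.

Under the updated uniform prior, $x_s$ is $\mathrm{Beta}(e_s+|A|-1,\ n_s-e_s+1)$. Under any hypothesis not of the form $(\cdot,s)$, it has either this distribution or a stochastically smaller one. Let $O_i$ be the posterior weight of hypothesis $i$ divided by that of the uniform component. Then, for $n_s\ge1$,
$$\bar x_s\le\frac{e_s+|A|}{n_s}+\sum_{i=(\cdot,s)}O_i. \tag{5}$$
The sum is empty if $s$ is on path.

For $i=(\hat\theta,s)$, let $\rho_i$ be the expectation of $\phi_i$ under the updated uniform prior. Then $O_i$ is a constant times $\rho_i$ times the corresponding expectation of $x_{s_{\hat\theta}}^{-\kappa_i}$. The formula for Beta moments and Stirling's formula give
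$$C^{-1}O_i\le\rho_i\left(\frac{n_{s_{\hat\theta}}+1}{e_{s_{\hat\theta}}+1}\right)^{\kappa_i}\le C\,O_i. \tag{6}$$

Write $\rho_i=\int\phi_iL\big/\int L$, where $L(y)$ is the likelihood of the observed responses to $s$. Since $\phi_i$ is bounded and $\Phi_i$ is interior,
$$e^{-Cn_s}\le\rho_i\le C. \tag{7}$$
We also have
$$-\frac{\log\rho_i}{n_s}\to K_i\qquad\text{as }n_s\to\infty\text{ and }e_s/n_s\to0. \tag{8}$$
To see this, note that $1/\int L$ is $\binom{n_s+|A|-1}{|A|-1}$ times the multinomial coefficient of the observed counts, so its logarithm is $o(n_s)$. On $\Phi_i$ we have $\log L(y)=n_s\log y(a_s)+O(e_s)$. Finally, $\big(\int\phi_i(y)\,y(a_s)^n\big)^{1/n}\to e^{-K_i}$.

**Step 2: Choosing constants.** Choose $\eta\in(0,1)$ so that $u_1(\theta,s,a_s)\le v_\theta-4\eta$ whenever $s\ne s_\theta$, and so that $s$ pays $\theta$ at least $v_\theta+3\eta$ on each $\Phi_{(\theta,s)}$.

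There is $c_0\in(0,1/2]$ such that $\mathrm{Beta}(e+|A|-1,\ n-e+1)$ gives $[0,\eta]$ probability at least $c_0$ whenever $e\le\eta n/4$. Markov's inequality gives this for large $n$, and only finitely many cases remain.

Choose $\underline\delta$ with $3|S|(1-\underline\delta)^{1/3}\le\eta c_0$. Fix $\delta\in(\underline\delta,1)$, put $\chi=\eta c_0(1-\delta)$, and take $\gamma$ large enough that $\delta\gamma\ge\underline\delta$. By Lemma A.2 and Markov's inequality,
$$\text{if }\theta\text{ sends }s\text{ when }\bar x_s<\chi,\text{ the posterior probability that }u^*\ge u_1(\theta,s,a_s)+3\eta\text{ is below }c_0. \tag{9}$$

Using (8), choose $\zeta\le\chi/8$ and $n_0\ge4|A|/\chi$ so that $n_s\ge n_0$ and $e_s\le2\zeta n_s$ imply
$$(1-\xi)K_in_s\le-\log\rho_i\le(1+\xi)K_in_s\quad\text{for all }i=(\cdot,s). \tag{10}$$
Under the same conditions, the first term in (5) is at most $\chi/2$.

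Take $\gamma$ large enough that $B/\Lambda\le\zeta$, and draw a response path from $\pi_2\in D_\gamma$. Let $M$ be the least integer at least $n_0$ such that, for all $s$ and all $n\ge M$, the first $n$ responses to $s$ contain at most $2\zeta n$ errors. Hoeffding's inequality gives $\mathbb E[M]\le C$.

Now fix the sender's type $\theta$. Call the hypotheses $(\theta,\cdot)$ *her own*. Call the path *clean* if, for every $n$, the first $n$ responses to $s_\theta$ contain at most $\zeta n$ errors. Sample means form a reverse martingale, so the maximal inequality gives
$$\mathbb P(\text{not clean})\le B/(\zeta\Lambda). \tag{11}$$

**Step 3: The upper bound.** On a clean path, every component of the posterior gives probability at least $c_0$ to the event $x_{s_\theta}\le\eta$. On that event $u^*\ge v_\theta-\eta$. By (9), the sender therefore uses a signal $s\ne s_\theta$ only when $\bar x_s\ge\chi$.

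By (5), she uses each other on-path signal at most $M$ times. Because the equilibrium is separating, (6) and (7) then give
$$O_j\le CM\quad\text{for every hypothesis }j\text{ that is not her own.} \tag{12}$$

Suppose she sends an off-path $s$ when $n_s\ge M$. By (5), the odds on the hypotheses $(\cdot,s)$ sum to at least $\chi/2$. So, by (6) and (10), some $j=(\hat\theta,s)$ satisfies
$$(1-\xi)K_jn_s\le C+\kappa_j\log(n_{s_{\hat\theta}}+1).$$
If $\hat\theta\ne\theta$, then $n_{s_{\hat\theta}}\le M$. If $\hat\theta=\theta$, then $n_{s_{\hat\theta}}$ is at most her age, and $\kappa_j/K_j=k_{\theta s}$. Thus on a clean path, for all $s\ne s_\theta$ and all $t$,
$$n_s(t)\le CM+\frac{k_{\theta s}}{1-\xi}\log(t+1). \tag{13}$$

The lifetime $T$ is independent of the path, so by (11) the paths that are not clean contribute at most $B/\zeta$ to $\mathbb E[n_s(T)]$. Jensen's inequality now gives
$$\mathbb E[n_s(T)]\le C+\frac{k_{\theta s}}{1-\xi}\log(\Lambda+1).$$

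**Step 4: The lower bound.** We need only treat pairs $i=(\theta,s)$ with $k_{\theta s}>0$. Let $t_0=\lfloor\Lambda/\log\Lambda\rfloor$. Consider the event that the path is clean, $M\le\sqrt{\log\Lambda}$, $T\ge t_0$, and the first $t_0$ responses to $s_\theta$ contain no error. Its probability tends to one uniformly over $D_\gamma$.

On this event, (13) shows that the sender uses $s_\theta$ in all but $O(\log\Lambda)$ of her first $t_0$ matches. So for large $\Lambda$, there is an age below $t_0$ at which she sends $s_\theta$ with $n_{s_\theta}\ge t_0/2$ and $e_{s_\theta}=0$. At that history, $\bar x_{s_\theta}<\chi$ by (5).

Each of her own hypotheses implies $u^*\ge v_\theta+3\eta$. By (9), their total posterior weight is below $c_0\le1/2$. Hence $O_i$ is at most one plus the sum of the odds on the hypotheses that are not her own. This is at most $CM$ by (12). Now (6) gives
$$-\log\rho_i\ge(\kappa_i-o(1))\log\Lambda.$$
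By (7), this forces $n_s>M$ for large $\Lambda$. So (10) applies, and yields
$$n_s\ge\left(\frac{k_{\theta s}}{1+\xi}-o(1)\right)\log\Lambda.$$
Since $n_s(T)\ge n_s$ on this event, taking expectations completes the proof. ∎

### A.4 Proof of Lemma 3

By (4), $H\le t+d_tH$. Hence $\ell_t\ge d_t\ge1/2$ for $t\le H/2$. It therefore suffices to show that, with probability at least $1/2$ under $\pi_2$, the policy uses $s'$ at least $N$ times before age $H/2$.

Keep the sender's policy fixed. Let $\mathbb P_g$ and $\mathbb P_0$ be the joint laws of the receiver strategy and the history when that strategy is drawn from $g_1$ and from the uniform prior, respectively.

**Step 1: Histories with few experiments.** By Hoeffding's inequality, there is $n_0$ depending only on $\eta$ such that the following holds with probability at least $3/4$ under $\pi_2$: for every $n\ge n_0$, the first $n$ responses to $s''$ pay at most $\bar u-3\eta$ on average.

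Let $E_t$ be the event that, in the first $t$ matches, no observed average violates this bound and $s'$ is used fewer than $N$ times. These events decrease in $t$, and $E_t$ is determined by the first $t$ matches.

Let $G$ be the set of receiver strategies against which $s'$ pays at least $\bar u-\eta$ and $s''$ pays at most $\bar u-2\eta$. It is a product of two sets of positive volume. We claim that
$$\mathbb P_0(G\cap E_t)\ge\rho\,\mathbb P_0(E_t)$$
for some $\rho>0$ that does not depend on $t$ or on the policy. Under $\mathbb P_0$, the posterior is a product of two Dirichlet distributions. On $E_t$, the factor for $s'$ takes finitely many values. So does the factor for $s''$ while its sample is below any fixed size. Once that sample is large, Chebyshev's inequality gives the condition on $s''$ posterior probability at least $1/2$. This proves the claim.

**Step 2: These histories are unlikely under the uniform prior.** Put $q=16|A|$, $w=\lfloor H/(2q)\rfloor$, and $b_j=\mathbb P_0(E_{jw})$ for $0\le j\le q$. Let $j<q$. On $G\cap E_{(j+1)w}$, regret from age $jw$ is at least $\eta(w-N)/2$. Applying Lemma A.1 to the histories in $E_{jw}$, and then Hölder's inequality, gives
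$$(\inf g_1)\,\rho\,b_{j+1}\,\frac{\eta(w-N)}2\ \le\ 6H^{2/3}\,\mathbb P_g(E_{jw})\ \le\ 6H^{2/3}\,\|g_1\|_q\,b_j^{1-1/q}.$$
For large $H$, this implies $b_{j+1}\le H^{-1/4}b_j^{1-1/q}$. Iterating from $b_0\le1$ and using $(1-1/q)^q<1/2$, we get
$$b_q\le H^{-q/8}=H^{-2|A|}.$$

**Step 3: They are unlikely under the true strategy.** Let $t=qw$, so that $2\le t\le H/2$ for large $H$. The strategies $(1-1/t)\pi_2+(1/t)\tilde\pi_2$, for $\tilde\pi_2\in\Pi_2$, form a set of uniform probability $t^{-(2|A|-2)}$. Each of them gives every history of length $t$ at least $(1-1/t)^t\ge1/4$ times its probability under $\pi_2$. Therefore
$$\mathbb P_{\pi_2}(E_t)\le4t^{2|A|-2}\,b_q\le4H^{-2}.$$
The chance of fewer than $N$ uses of $s'$ in the first $t$ matches is thus at most $1/4+4H^{-2}$, which is below $1/2$ for large $H$. ∎
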